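# The high-dimensional limit of the spectral gap and logarithmic Sobolev constant for the lattice φ⁴ model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the nearest-neighbour ferromagnet on $\mathbb Z^d$ with one-site potential $x^4-\beta x^2$ and total coupling $\rho$ per site. M.-F. Chen bounded its spectral gap and logarithmic Sobolev constant from below by a function of $\beta$ and $\rho$ alone. We study how far such a bound can be improved. For fixed $\beta$ and $\rho$, the infima of the two constants over volumes and boundary conditions converge as $d\to\infty$ to the same number, given by a one-dimensional spectral equation (Theorem 1.4). Below the mean-field threshold the error is $O(1/d)$. We also prove a lower bound valid in every dimension, which no bound independent of $d$ can exceed by more than a factor $\pi/2$. The main tools are a criterion for bilinear interactions in terms of Cholesky pivots (Theorem 1.1) and the exact constant in a nonlinear one-site inequality (Proposition 1.3).

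## 1. Introduction

Volume-uniform Poincaré and logarithmic Sobolev inequalities for unbounded spins have a long history, surveyed in [15]. For the lattice $\varphi^4$ model, Chen [8] obtained explicit constants by combining one-dimensional estimates with the criterion of Otto and Reznikoff [18]. Bauerschmidt and Bodineau [4] later gave a spectral criterion. Bauerschmidt and Dagallier [6] proved that the constants stay positive as long as the susceptibility is bounded. These results do not identify the values of the constants, which are our subject.

We first describe the general setting. Call $u\in C^\infty(\mathbb R)$ *admissible* if $u(x)/x^2\to\infty$ as $|x|\to\infty$. Let
$$U(x)=\sum_{i=1}^n u_i(x_i)-\tfrac12\langle x,Bx\rangle,\qquad d\mu_U=e^{-U}dx/Z,\tag{1.1}$$
where the $u_i$ are admissible and $B$ is real symmetric with zero diagonal. Put $D(f)=\mu_U(|\nabla f|^2)$. The spectral gap $\lambda_1(U)$ and the logarithmic Sobolev constant $\sigma(U)$ are the best constants in
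$$\lambda_1(U)\operatorname{Var}_{\mu_U}(f)\le D(f),\qquad \sigma(U)\operatorname{Ent}_{\mu_U}(f^2)\le 2D(f),\qquad f\in C_0^\infty(\mathbb R^n).$$
One always has $\sigma(U)\le\lambda_1(U)$.

For probability measures $\mu$ and $\nu=f\mu$, write $H(\nu|\mu)=\nu(\log f)$ and $I(\nu|\mu)=4\mu(|\nabla\sqrt f|^2)$, with $I=\infty$ if $\sqrt f\notin H^1_{\rm loc}$. The second inequality then reads $2\sigma(U)H\le I$. On the line, $m(\nu)$ denotes the mean of $\nu$.

Given an admissible $u$, let $\mu_h$ be the probability measure proportional to $e^{hx-u(x)}dx$. For $a\ge0$, let $\sigma(u,a)$ be the largest $\sigma\ge0$ such that
$$2\sigma\Big[H(\nu|\mu_h)-H(\tilde\nu|\mu_h)+\frac a2\big(m(\nu)-m(\tilde\nu)\big)^2\Big]\le I(\nu|\mu_h)\tag{1.2}$$
for all $h\in\mathbb R$ and all $\nu,\tilde\nu$ of finite relative entropy. Adding a linear function to $u$ does not change $\sigma(u,a)$. For $a=0$ it is the infimum over $h$ of the logarithmic Sobolev constants of $\mu_h$. For $a>0$, (1.2) is the nonlinear logarithmic Sobolev inequality for a Curie–Weiss free energy (cf. [10]), required uniformly in the field.

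**Theorem 1.1.** *Let $U$ be as in (1.1). Suppose that $K=\operatorname{diag}(s_i)-B$ is positive definite, and define its pivots by*
$$p_i=\min\{\langle z,Kz\rangle:\ z_1=\dots=z_{i-1}=0,\ z_i=1\}.$$
*Then for any $a_i\in[0,p_i]$,*
$$\sigma(U)\ge\min_i\big[\sigma(u_i,a_i)-(s_i-a_i)\big].$$

With $a_i=0$ the whole interaction is subtracted from the one-site constant, as in [8], [16] and [18]. On $\mathbb Z^d$ the pivots let us move all but a fraction $O(1/d)$ of the interaction into the one-site problem. The next estimate serves when $d$ is small.

**Theorem 1.2.** *Let $U$ be as in (1.1) and suppose that $\sigma_i:=\sigma(u_i,0)>0$ for all $i$. Let $\chi_i\le1/\sigma_i$ be the supremum over $h$ of the variance of the probability measure proportional to $e^{hx-u_i}dx$. Then $\sigma(U)\ge\lambda_{\min}(A)$, where*
$$A_{ii}=\sigma_i,\qquad A_{ij}=-|B_{ij}|\sqrt{\sigma_i\chi_i\,\sigma_j\chi_j}\quad(i\ne j).$$

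Now take $u(x)=x^4-\beta x^2$ with $\beta\in\mathbb R$, and let $L=d^2/dx^2-u'\,d/dx$. Denote by $0<\gamma_1<\gamma_2<\cdots$ the nonzero eigenvalues of $-L$ in $L^2(\mu_0)$, and by $\psi_k$ the normalized eigenfunctions. Set
$$\chi(\lambda)=\sum_{k\ge1}\frac{\gamma_k}{\gamma_k-\lambda}\,\mu_0(x\psi_k)^2\quad(0\le\lambda<\gamma_1),\qquad \chi=\chi(0)=\mu_0(x^2).$$
This function increases from $\chi$ to $\infty$. For $0<a<1/\chi$, define $\kappa(a)\in(0,\gamma_1)$ by
$$a\,\chi(\kappa(a))=1.\tag{1.3}$$
Put $\kappa(0)=\gamma_1$, and $\kappa(a)=0$ for $a\ge1/\chi$. Then $\kappa$ is continuous and nonincreasing. Equation (1.3) is the eigenvalue equation of the McKean–Vlasov dynamics linearized at $\mu_0$.

**Proposition 1.3.** *For $u=x^4-\beta x^2$, every $\beta\in\mathbb R$ and every $a\ge0$, we have $\sigma(u,a)=\kappa(a)$.*

The lattice model has this one-site potential and the Hamiltonian $-2J\sum_{\langle ij\rangle}x_ix_j$ with $J\ge0$. Put $\rho=4dJ$. In a finite set $\Lambda\subset\mathbb Z^d$ with boundary condition $\omega$, the potential $U_\Lambda^\omega$ has the form (1.1). Here $B_{ij}=\rho/(2d)$ for neighbours, and each $u_i-u$ is linear. Define
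$$\lambda^{(d)}=\inf_{\Lambda,\omega}\lambda_1(U_\Lambda^\omega),\qquad \sigma^{(d)}=\inf_{\Lambda,\omega}\sigma(U_\Lambda^\omega).$$
Chen's estimate [8; Theorem 6.3] is
$$\lambda^{(d)}\ge\sigma^{(d)}\ge\frac{\sqrt{\beta^2+8}-\beta}{\sqrt e}\exp\Big[-\frac\beta8\Big(\beta+\sqrt{\beta^2+8}\Big)\Big]-\rho .\tag{1.4}$$
Our main result shows what can replace the right-hand side.

**Theorem 1.4.** *Fix $\beta\in\mathbb R$ and $\rho\ge0$.*

1. *For every $d\ge1$,*
$$\lambda^{(d)}\ge\sigma^{(d)}\ge\max\Big\{\gamma_1(1-\rho\chi),\ \kappa(\rho)-\frac{\rho\log2}{d}\Big\}.$$
2. *If $\rho\chi<1$, then $\lambda^{(d)}\le\kappa(\rho)+C(\beta,\rho)/d$. For every $\rho\ge0$,*
$$\lim_{d\to\infty}\sigma^{(d)}=\lim_{d\to\infty}\lambda^{(d)}=\kappa(\rho).$$
3. *With $q(\beta)=\chi/\mu_0(|x|)^2$,*
$$\gamma_1(1-\rho\chi)^+\le\inf_d\sigma^{(d)}\le\inf_d\lambda^{(d)}\le\kappa(\rho)\le q(\beta)\,\gamma_1(1-\rho\chi)^+ .$$
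*Moreover $q(\beta)\le\pi/2$, and $q(\beta)\to1$ as $\beta\to\infty$.*

Thus the best function of $(\beta,\rho)$ in (1.4) is determined within a factor $\pi/2$ for all parameter values, and within a factor $1+o(1)$ as $\beta\to\infty$. It is positive exactly when $\rho<1/\chi$, and $1/\chi\sim2/\beta$ for large $\beta$. By comparison, (1.4) is positive only for $\rho<\exp[-\beta^2/4+O(\log\beta)]$.

The closest results on mean-field limits concern the complete graph or expanders. Bauerschmidt, Bodineau and Dagallier [5] showed that for the Curie–Weiss model the constant vanishes linearly at the threshold, up to multiplicative constants. They also proved positivity on random graphs of large degree. The relation between the $N$-particle and the nonlinear inequalities is studied in [10], [17] and [22]. To our knowledge, Theorem 1.1, the exact constant of Proposition 1.3 for $a>0$, and the volume-uniform limit on $\mathbb Z^d$ are new. Theorem 1.2 adapts a method of Caputo and Salez [7]. For the spectral gap, bounds of its form follow from [21] and appear in [8; Remark 6.4].

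Section 2 adds a transport term to (1.2), and Section 3 proves the two criteria. Sections 4 and 5 treat dimension one and establish Proposition 1.3. Section 6 proves Theorem 1.4.

## 2. Alternative form of the one-site inequality

Let $W$ denote the quadratic Wasserstein distance. Step (b) below is a nonlinear version of the Otto–Villani theorem [19]; compare [10].

**Lemma 2.1.** *Let $u$ be admissible, $a\ge0$, and $0\le b<\sigma:=\sigma(u,a)$. For $h,\nu,\tilde\nu$ as in (1.2),*
$$H(\nu|\mu_h)-H(\tilde\nu|\mu_h)+\frac a2\big(m(\nu)-m(\tilde\nu)\big)^2+\frac b2W(\nu,\tilde\nu)^2\le\frac{I(\nu|\mu_h)}{2(\sigma-b)}.\tag{2.1}$$

*Proof.* Put $k=h-a\,m(\nu)$ and
$$F(\eta)=H(\eta|\mu_k)-\tfrac a2m(\eta)^2-c,$$
with $c$ chosen so that $\inf F=0$. Since $u$ is superquadratic, $F(\eta)\ge\eta(u)/4-C$. Hence the sublevel sets of the lower semicontinuous function $F$ are compact for $W$.

Write $h_\eta=k+a\,m(\eta)$, so that $h_\nu=h$. A direct computation gives
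$$F(\eta)-F(\tilde\eta)=H(\eta|\mu_{h_\eta})-H(\tilde\eta|\mu_{h_\eta})+\tfrac a2\big(m(\eta)-m(\tilde\eta)\big)^2 .$$
So (1.2) yields
$$2\sigma F(\eta)\le I(\eta|\mu_{h_\eta}).\tag{2.2}$$
For $\xi\in C_0^\infty(\mathbb R)$, let $\eta_t$ be the image of $\eta$ under $x\mapsto x+t\xi(x)$. Then $W(\eta_t,\eta)\le|t|\,\|\xi\|_{L^2(\eta)}$ and
$$\frac d{dt}F(\eta_t)\Big|_{t=0}=\int\big[(u'-h_\eta)\xi-\xi'\big]d\eta .$$
If the last integral is bounded by $c'\|\xi\|_{L^2(\eta)}$ for all $\xi$, then $I(\eta|\mu_{h_\eta})\le c'^2$ by the Riesz representation theorem.

(a) *$F$ has a unique zero $\eta_*$.* At a zero the derivative above vanishes. Therefore $\eta=\mu_y$, where $y-a\,m(\mu_y)=k$. Applying (1.2) in the field $y$ to the pair $\mu_y,\mu_{y+\varepsilon}$ and letting $\varepsilon\to0$ gives $a\operatorname{Var}_{\mu_y}(x)\le1$. So $y\mapsto y-a\,m(\mu_y)$ is nondecreasing. It is analytic, and it is not constant because $\mu_0$ is not Gaussian. Hence it is strictly increasing.

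(b) *$F(\eta_0)\ge\frac\sigma2W(\eta_0,\eta_*)^2$ for all $\eta_0$.* Fix $0<s<\sigma$ and let $\eta$ minimize $\sqrt{F}+\sqrt{s/2}\,W(\cdot,\eta_0)$. If $F(\eta)>0$, comparison with $\eta_t$ gives $I(\eta|\mu_{h_\eta})\le2sF(\eta)$, contradicting (2.2). Therefore $\eta=\eta_*$. Comparison with $\eta_0$ now gives $\sqrt{s/2}\,W(\eta_*,\eta_0)\le\sqrt{F(\eta_0)}$. Let $s\uparrow\sigma$.

(c) By (b) and the triangle inequality, the left side of (2.1) is at most
$$F(\nu)-F(\tilde\nu)+\frac b\sigma\Big(\sqrt{F(\nu)}+\sqrt{F(\tilde\nu)}\Big)^2\le\frac{\sigma}{\sigma-b}F(\nu).$$
Now apply (2.2). ∎

## 3. Proofs of Theorems 1.1 and 1.2 and a corollary

A triangular transport map splits the change of entropy into one-coordinate contributions. Ascolani, Lavenant and Zanella [3] used this fact for log-concave measures. We combine it with a triangular factorization of $K$.

*Proof of Theorem 1.1.* Put $b_i=s_i-a_i$, which is nonnegative because $p_i\le s_i$. We may assume that $\sigma(u_i,a_i)>b_i$ for all $i$. It is enough to consider $\nu=f\mu_U$ with $f$ smooth, positive and constant outside a compact set.

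Let $T$ be the Knothe–Rosenblatt map from $\nu$ to $\mu_U$. Thus $y_i=T_i(x_1,\dots,x_i)$ is increasing in $x_i$ and carries $\nu(dx_i\,|\,x_1,\dots,x_{i-1})$ to $\mu_U(dy_i\,|\,y_1,\dots,y_{i-1})$. These conditional laws have positive continuous densities, whose ratio is $\partial_iT_i$.

Let $X$ have law $\nu$, and put $Y=T(X)$ and $V=Y-X$. Then
$$\sum_i\log\partial_iT_i(X)=\log f(X)-U(X)+U(Y).\tag{3.1}$$
All marginals of $\nu$ and $\mu_U$ have bounded densities and finite second moments. So each $\log\partial_iT_i(X)$ is integrable. The variables $u_i(X_i)$, $u_i(Y_i)$ and $|V|^2$ are integrable too.

Let $\mathbb E_i$ denote conditional expectation given $(X_j)_{j\ne i}$. Let $\nu_i$ and $\mu_i$ be the laws of the $i$th coordinate under $\nu$ and $\mu_U$, given that the others equal $(X_j)_{j\ne i}$. So $\mu_i$ has potential $u_i$ and field $(BX)_i$. Let $\tilde\nu_i$ be the image of $\nu_i$ under $T_i(X_1,\dots,X_{i-1},\cdot)$. A change of variables gives
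$$H(\tilde\nu_i|\mu_i)-H(\nu_i|\mu_i)=\mathbb E_i\big[-\log\partial_iT_i(X)+u_i(Y_i)-u_i(X_i)-(BX)_iV_i\big].$$
Also
$$U(Y)-U(X)=\sum_i[u_i(Y_i)-u_i(X_i)]-\langle BX,V\rangle-\tfrac12\langle V,BV\rangle .$$
Summing over $i$ and using (3.1), we get the identity
$$H(\nu|\mu_U)=\sum_i\mathbb E\big[H(\nu_i|\mu_i)-H(\tilde\nu_i|\mu_i)\big]+\tfrac12\mathbb E\langle V,BV\rangle .\tag{3.2}$$

Completing squares in $z_n,z_{n-1},\dots$ in turn gives
$$\langle z,Kz\rangle=\sum_ip_i\big(z_i-\ell_i(z_1,\dots,z_{i-1})\big)^2$$
with linear forms $\ell_i$. Since $V_1,\dots,V_{i-1}$ do not depend on $X_i$,
$$\mathbb E\langle V,KV\rangle\ge\sum_ia_i\,\mathbb E\big[\mathbb E_iV_i^2-(\mathbb E_iV_i)^2\big].$$
Equivalently,
$$\mathbb E\langle V,BV\rangle\le\sum_i\mathbb E\big[a_i(\mathbb E_iV_i)^2+b_i\,\mathbb E_iV_i^2\big].\tag{3.3}$$
Here $\mathbb E_iV_i=m(\tilde\nu_i)-m(\nu_i)$. Moreover $\mathbb E_iV_i^2=W(\nu_i,\tilde\nu_i)^2$, because increasing maps of the line are optimal. Insert (3.3) into (3.2) and apply Lemma 2.1 at each site:
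$$H(\nu|\mu_U)\le\sum_i\frac{\mathbb E\,I(\nu_i|\mu_i)}{2(\sigma(u_i,a_i)-b_i)} .$$
Since $\sum_i\mathbb E\,I(\nu_i|\mu_i)=I(\nu|\mu_U)$, the theorem follows. ∎

**Corollary 3.1.** *Let $U$ be as in (1.1), $\rho=\lambda_{\max}(B)$ and $\varepsilon=\max_i(\sum_jB_{ij}^2)^{1/2}$. Then $\sigma(U)\ge\min_i\sigma(u_i,\rho)-\varepsilon$.*

*Proof.* If $\varepsilon=0$, then $\mu_U$ is a product measure and the claim is tensorization. Otherwise take $s_i=\rho+\varepsilon$. For $z=e_i+w$ with $w_i=0$,
$$\langle z,Kz\rangle\ge\rho+\varepsilon-2\varepsilon|w|+\varepsilon|w|^2\ge\rho .$$
So Theorem 1.1 applies with $a_i=\rho$. ∎

The next proof follows the Lipschitz contraction method of [7]. The same iteration is used for finite spin spaces in [12].

*Proof of Theorem 1.2.* Put $S=\sum_i\sigma_i$ and $w_i=\sigma_i/S$. Define a nonnegative matrix $M$ by
$$M_{jj}=1-w_j,\qquad M_{ji}=w_i\chi_i|B_{ij}|\quad(i\ne j).$$
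Conjugation by $\operatorname{diag}(\sqrt{\sigma_i\chi_i})$ turns $M$ into $\mathrm{Id}-A/S$. So its spectral radius is $1-\lambda_{\min}(A)/S$. Fix a larger number $\tau$.

Let $g\in C^1$ satisfy $|\partial_jg|\le l_j$ and $\mu_U(e^g)=1$. Put $\nu_g=e^g\mu_U$ and $g^{(i)}=\log\mu_i(e^g)$, with the conditional laws $\mu_i$ as above. Define
$$\mathcal J(g)=\nu_g\Big(\sum_iw_ig^{(i)}-\tau g\Big),\qquad \hat g=\frac1\tau\sum_iw_ig^{(i)}-c,$$
where the constant $c$ makes $\mu_U(e^{\hat g})=1$. Then
$$\mathcal J(g)=\tau c-\tau H(\nu_g|\nu_{\hat g})\le\tau c\le\tau c+\sum_iw_i\,\nu_{\hat g}\big(\hat g^{(i)}-g^{(i)}\big)=\mathcal J(\hat g),$$
because each $\nu_{\hat g}(\hat g^{(i)}-g^{(i)})$ is a relative entropy of marginals.

Let $\nu_i$ now denote the conditional laws of $\nu_g$. We have $\partial_ig^{(i)}=0$, and for $j\ne i$,
$$\partial_jg^{(i)}=\nu_i(\partial_jg)+B_{ij}\big(m(\nu_i)-m(\mu_i)\big).$$
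In the likelihood ratio order, $\nu_i$ lies between the tilts of $\mu_i$ by $e^{-l_ix_i}$ and $e^{l_ix_i}$. Hence $|m(\nu_i)-m(\mu_i)|\le\chi_il_i$, and so $|\partial_j\hat g|\le(Ml)_j/\tau$.

Iterating $g\mapsto\hat g$ therefore gives functions $g_k$ whose Lipschitz constants tend to zero. It follows that
$$\mathcal J(g)\le\mathcal J(g_k)\le H(\nu_{g_k}|\mu_U)\to0 .$$
Let $\tau\downarrow1-\lambda_{\min}(A)/S$, and note that $\nu_g(g-g^{(i)})=\nu_g\big(H(\nu_i|\mu_i)\big)$. We obtain
$$\lambda_{\min}(A)\,H(\nu_g|\mu_U)\le\sum_i\sigma_i\,\nu_g\big(H(\nu_i|\mu_i)\big)\le\tfrac12I(\nu_g|\mu_U).\qquad∎$$

## 4. One-dimensional case. The function $\kappa$

From here on $u=x^4-\beta x^2$. We use the one-site case of the GHS inequality of Ellis, Monroe and Newman [11]. It says that if $v$ is even and admissible and $v'$ is convex on $[0,\infty)$, then the mean $M(y)$ of the probability measure proportional to $e^{yx-v}dx$ is concave on $[0,\infty)$. Thus $M'$ is even and nonincreasing in $|y|$, which gives
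$$M(y+z)-M(y-z)\le2M(z),\qquad y\in\mathbb R,\ z\ge0.\tag{4.1}$$
Adding $(x/R)^{2N}$ to $v$ and letting $N\to\infty$ extends (4.1) to the measures conditioned on $[-R,R]$. Taking $v=u$ shows that $\sup_h\operatorname{Var}_{\mu_h}(x)=\chi$.

For $0<\lambda<\gamma_1$, let $\Phi=(-L-\lambda)^{-1}x$. The spectral expansion gives
$$L\Phi+\lambda\Phi=-x,\qquad \mu_0(\Phi')=\chi+\lambda\,\mu_0(x\Phi)=\chi(\lambda).\tag{4.2}$$

**Lemma 4.1.** *The function $\Phi$ is smooth and odd, $\Phi'>0$, and $\Phi'$ and $\Phi''$ are bounded.*

*Proof.* We have $\Phi=\int_0^\infty e^{\lambda t}P_tx\,dt$, and the semigroup $P_t=e^{tL}$ preserves odd nondecreasing functions. Smoothness follows from (4.2). On $(0,\infty)$ the nonnegative function $e^{-u}\Phi'$ has derivative $-(\lambda\Phi+x)e^{-u}<0$. So $\Phi'>0$.

The function $v=\Phi'$ belongs to $L^2(\mu_0)$ and satisfies
$$(e^{-u}v')'=[(u''-\lambda)v-1]e^{-u}.$$
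Choose $x_0>0$ with $u''-\lambda\ge1$ on $[x_0,\infty)$. Suppose that $v>1$ and $v'>0$ at some point of this half-line. Then $e^{-u}v'$ increases from that point on, so $v'\ge ce^u$ with $c>0$. This contradicts $v\in L^2(\mu_0)$. Hence $v$ is bounded.

It follows that $e^{-u}v'$ has a limit at infinity, and the limit must be zero. Therefore $|v'(x)|\le Ce^{u(x)}\int_x^\infty(1+y^2)e^{-u(y)}dy$, which is bounded for $x\ge0$. ∎

**Proposition 4.2.** *For all $\rho\ge0$ we have $\kappa(\rho)\le q(\beta)\gamma_1(1-\rho\chi)^+$. Moreover $q(\beta)\le\pi/2$, and $q(\beta)\to1$ as $\beta\to\infty$.*

*Proof.* By Sturm–Liouville theory we may take $\psi=\psi_1$ odd with $\psi'>0$. The function $e^{-u}\psi''$ vanishes at $0$ and has derivative $(u''-\gamma_1)\psi'e^{-u}$. Since $u''$ increases on $[0,\infty)$, a positive value of $e^{-u}\psi''$ on this half-line would force it to increase from there on. This contradicts $\psi'\in L^2(\mu_0)$ as before. So $\psi$ is concave on $[0,\infty)$.

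Thus $x/\psi$ and $|\psi|$ are both nondecreasing in $|x|$. Chebyshev's association inequality for the measure $|\psi|\mu_0$ gives
$$\mu_0(x\psi)\,\mu_0(|\psi|)\ge\mu_0(|x|)\,\mu_0(\psi^2).$$
Hence $c_1:=\mu_0(x\psi)\ge\mu_0(|x|)$.

Let $0<\rho<1/\chi$ and $\kappa=\kappa(\rho)$. By (1.3),
$$1-\rho\chi=\rho\big(\chi(\kappa)-\chi\big)\ge\frac{\rho\,c_1^2\,\kappa}{\gamma_1-\kappa}.$$
Therefore
$$\kappa\le\frac{\gamma_1(1-\rho\chi)}{1-\rho(\chi-c_1^2)}\le\frac{\chi}{c_1^2}\,\gamma_1(1-\rho\chi)\le q(\beta)\gamma_1(1-\rho\chi).$$
The other values of $\rho$ are immediate.

Next compare $\mu_0$ with the Gaussian law $N(0,\chi)$. The logarithm of the ratio of their densities is concave in $x^2$, and the two laws have equal mass and equal second moment. So the difference of the densities has the sign pattern $-,+,-$ as a function of $x^2$. Consequently $x^2$ is smaller in the convex order under $\mu_0$ than under the Gaussian law. Concavity of the square root gives $\mu_0(|x|)\ge\sqrt{2\chi/\pi}$, that is, $q\le\pi/2$.

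Finally, Laplace's method gives $\chi\sim\beta/2$ and $\mu_0(|x|)\sim\sqrt{\beta/2}$ as $\beta\to\infty$. ∎

## 5. Nonlinear logarithmic Sobolev inequality

Let $\mu_h^R$ be $\mu_h$ conditioned on $[-R,R]$. We first bound the shift of the mean caused by a tilt with a given modulus of continuity. The proof applies the maximum principle to a doubled heat flow, as do the proofs of the Ding–Song–Sun inequality in [1] and [14].

**Lemma 5.1.** *Let $w$ be continuous, odd and nondecreasing. Suppose that $|g(x)-g(y)|\le2w(|x-y|/2)$ on $[-R,R]$, and let $\nu$ be the probability measure proportional to $e^g\mu_h^R$. Then*
$$|m(\nu)-m(\mu_h^R)|\le\mu_0(xw).$$

*Proof.* For $t\ge0$ put
$$Z_\phi(t,y)=\int_{-R}^R\phi(x)\,e^{yx-tx^2/2-u(x)}dx,$$
so that $(\partial_t+\frac12\partial_y^2)Z_\phi=0$. Define
$$M=\partial_y\log Z_1,\qquad G=\log(Z_{e^g}/Z_1),\qquad \Omega=Z_w/Z_1 .$$
With primes denoting derivatives in $y$,
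$$\partial_tG+\tfrac12G''+MG'+\tfrac12G'^2=0,\qquad \partial_t\Omega+\tfrac12\Omega''+M\Omega'=0 .$$
The functions $M,G,G',\Omega$ are bounded. Also $\Omega(t,0)=0$ and $\Omega'\ge0$.

For $z\ge0$, write $M_\pm=M(t,y\pm z)$ and $G_\pm=G(t,y\pm z)$. Put $\Gamma=G_+-G_-$. Then $\mathcal A\Gamma=0$, where
$$\mathcal A=\partial_t+\tfrac12\partial_z^2+\tfrac12(M_++M_-+G_+'+G_-')\,\partial_y+\tfrac12(M_+-M_-)\,\partial_z .$$
By (4.1) for the potential $u+tx^2/2$ on $[-R,R]$,
$$\mathcal A\,\Omega(t,z)=\big[\tfrac12(M_+-M_-)-M(t,z)\big]\Omega'(t,z)\le0 .$$
So each of the functions $\pm\Gamma-2\Omega(t,z)$ is a bounded subsolution on $[0,T]\times\mathbb R\times[0,\infty)$ that vanishes at $z=0$. The coefficients of $\mathcal A$ are bounded, so the weak maximum principle applies. (Subtract $\varepsilon[\sqrt{1+y^2+z^2}+C(T-t)]$ with $C$ large, and let $\varepsilon\to0$.) It gives
$$|\Gamma(0,y,z)|-2\Omega(0,z)\le\sup_{y',z'}\big(|\Gamma(T,y',z')|-2\Omega(T,z')\big)^+ .\tag{5.1}$$

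Let $\Pi$ be the projection of $\mathbb R$ onto $[-R,R]$. Under $N(y/T,1/T)$ conditioned on $[-R,R]$, integration by parts shows that the mean square distance to the mode $\Pi(y/T)$ is at most $1/T$. Since $u$ is bounded on $[-R,R]$, it follows that
$$G(T,y)-g(\Pi(y/T))\to0,\qquad \Omega(T,z)-w(\Pi(z/T))\to0$$
uniformly as $T\to\infty$. Moreover $\Pi(y+z)-\Pi(y-z)\le2\Pi(z)$. By the hypothesis on $g$, the right side of (5.1) tends to zero.

Thus $|G(0,h+z)-G(0,h-z)|\le2\Omega(0,z)$. Dividing by $2z$ and letting $z\to0$ gives
$$|m(\nu)-m(\mu_h^R)|=|G'(0,h)|\le\Omega'(0,0)=\mu_0^R(xw)\le\mu_0(xw).$$
The last step holds because $xw(x)$ is nondecreasing in $|x|$. ∎

We now use extremal functions as Rothaus does [20], together with a two-point comparison in the manner of [2]. This comparison is the analytic form of the coupling by reflection used in [9].

**Proposition 5.2.** *Let $0<\lambda<\gamma_1$ and $\theta=\chi(\lambda)-\chi$. For all $h\in\mathbb R$ and all $\nu$ of finite relative entropy,*
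$$H(\nu|\mu_h)+\frac{(m(\nu)-m(\mu_h))^2}{2\theta}\le\frac{I(\nu|\mu_h)}{2\lambda}.\tag{5.2}$$

*Proof.* It suffices to prove (5.2) with $\mu=\mu_h^R$ in place of $\mu_h$, and with any $c\in(0,1/\theta)$ in place of $1/\theta$. One then conditions $\nu$ on $[-R,R]$ and lets $R\to\infty$ and $c\uparrow1/\theta$.

(a) *The extremal function.* On the set $\{\phi\in H^1[-R,R]:\mu(\phi^2)=1\}$, maximize
$$\mu(\phi^2\log\phi^2)+\frac c2\delta^2-\frac2\lambda\mu(\phi'^2),\qquad \delta=\mu(x\phi^2)-\mu(x).$$
The first term is at most $\log\|\phi\|_\infty^2\le C+\log(1+\mu(\phi'^2))$, and $\delta$ is bounded. So maximizing sequences are bounded in $H^1$, and a maximizer $\phi\ge0$ exists. It is $C^2$ and satisfies $\phi'(\pm R)=0$ and
$$\frac2\lambda\big(\phi''-(u'-h)\phi'\big)+(\log\phi^2+c\delta x)\phi=\text{const}\cdot\phi .$$
At a zero of $\phi$ we would also have $\phi'=0$. Osgood's uniqueness criterion would then give $\phi\equiv0$. So $\phi>0$, and $g=\log\phi^2$ satisfies
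$$g''-(u'-h)g'+\tfrac12g'^2+\lambda(g+c\delta x)=\text{const},\qquad g'(\pm R)=0.\tag{5.3}$$

(b) *Its modulus of continuity.* Let $N<\infty$ be the least constant such that $|g(x)-g(y)|\le2N\Phi(|x-y|/2)$ on $[-R,R]$. We claim that
$$N\le\lambda c|\delta|.\tag{5.4}$$
Assume $N>0$. For $\varepsilon>0$ let
$$N_\varepsilon=\max_{x,y}\frac{g(x)-g(y)}{2\Phi(|x-y|/2)+\varepsilon},$$
so that $N_\varepsilon\uparrow N$ as $\varepsilon\downarrow0$. Take a maximizing pair $(x,y)$ and put $z=|x-y|/2>0$.

Neither point is an endpoint. Indeed, $g'(\pm R)=0$ and $\Phi'>0$, so moving an endpoint towards the other point would increase the quotient. With $s=\operatorname{sgn}(x-y)$, the conditions for an interior maximum give
$$g'(x)=g'(y)=sN_\varepsilon\Phi'(z),\qquad g''(x)-g''(y)\le2N_\varepsilon\Phi''(z).$$
Also
$$s\big(u'(x)-u'(y)\big)=2u'(z)+6(x+y)^2z\ge2u'(z).$$
Subtract (5.3) at $y$ from (5.3) at $x$. The terms containing $h$ and $g'^2$ cancel, and we get
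$$0\le2N_\varepsilon(L\Phi+\lambda\Phi)(z)+\lambda N_\varepsilon\varepsilon+2\lambda c|\delta|z .$$
By the definition of $N$,
$$N_\varepsilon\varepsilon\le2(N-N_\varepsilon)\Phi(z)\le2(N-N_\varepsilon)\|\Phi'\|_\infty z .$$
Using (4.2) and dividing by $2z$, we find
$$N_\varepsilon\le\lambda c|\delta|+\lambda(N-N_\varepsilon)\|\Phi'\|_\infty .$$
Letting $\varepsilon\to0$ proves (5.4).

(c) *Conclusion.* Apply Lemma 5.1 with $w=N\Phi$. By (5.4) and (4.2),
$$|\delta|\le N\mu_0(x\Phi)\le c\theta|\delta| .$$
Since $c\theta<1$, we get $\delta=0$, and then $N=0$ by (5.4). So $\phi\equiv1$ and the maximum is zero. ∎

*Proof of Proposition 1.3.* Let $0<a<1/\chi$ and $\lambda=\kappa(a)$, so that $1/a=\theta+\chi$. Put $\delta=m(\nu)-m(\mu_h)$ and $\tilde\delta=m(\tilde\nu)-m(\mu_h)$.

Every tilt of $\mu_h$ has variance at most $\chi$, so $\log\mu_h(e^{t(x-m(\mu_h))})\le\chi t^2/2$. By entropy duality, $H(\tilde\nu|\mu_h)\ge\tilde\delta^2/(2\chi)$. The Cauchy–Schwarz inequality gives
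$$a(\delta-\tilde\delta)^2\le\delta^2/\theta+\tilde\delta^2/\chi .$$
Together with (5.2), these two estimates prove (1.2) with $\sigma=\lambda$.

Conversely, take $h=0$, $\nu\propto e^{\varepsilon\lambda\Phi}\mu_0$ and $\tilde\nu=\mu_{-\varepsilon}$. By (4.2), as $\varepsilon\to0$ the bracket in (1.2) equals
$$\tfrac12\varepsilon^2[\lambda^2\mu_0(\Phi^2)+\theta]+o(\varepsilon^2),$$
while
$$I(\nu|\mu_0)=\lambda\varepsilon^2[\lambda^2\mu_0(\Phi^2)+\theta]+o(\varepsilon^2).$$
So $\sigma(u,a)\le\lambda$.

The cases $a=0$ and $a\ge1/\chi$ follow because $\sigma(u,\cdot)$ is nonincreasing, $\kappa$ is continuous, and $\sigma(u,0)\le\gamma_1$. ∎

## 6. Lattice spin systems

Two ingredients remain: the pivots of the lattice Laplacian, and a test function. The first estimate is the easy half of the Szegő formula of Helson and Lowdenslager [13].

**Lemma 6.1.** *Order a finite set $\Lambda\subset\mathbb Z^d$ lexicographically. Let $\rho>0$, and let $B_{ij}=\rho/(2d)$ for neighbours and $B_{ij}=0$ otherwise. Then $K=\rho\,\mathrm{Id}-B$ is positive definite, and all its pivots are at least $2^{-1/d}\rho$.*

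*Proof.* Integrals are over $t\in[0,2\pi]^d$ with normalized Lebesgue measure. Put
$$\bar c(t)=\frac1d\sum_{k=1}^d\cos t_k,\qquad P(t)=\sum_jz_je^{\sqrt{-1}\langle j-i,t\rangle}.$$
Then $\langle z,Kz\rangle=\rho\int(1-\bar c)|P|^2$, so $K$ is positive definite.

Suppose that $z_i=1$ and $z_j=0$ for $j<i$. Then $P$ is a polynomial in $e^{\sqrt{-1}t_1}$, and its constant term has the same structure in $t_2,\dots,t_d$. Applying the submean inequality to one variable after another gives $\int\log|P|\ge0$. By Jensen's inequality,
$$\langle z,Kz\rangle\ge\rho\exp\int\log(1-\bar c)=\rho\exp\Big[-\sum_{n\ge1}\frac1{2n}\int\bar c^{\,2n}\Big].$$

Expand $\bar c^{\,2n}$ as a sum over $k_1,\dots,k_{2n}$. A term has nonzero integral only if every index occurs an even number of times. In that case $k_{2n}$ is determined by the other indices. Hölder's inequality then gives $\int\bar c^{\,2n}\le d^{-1}\int\cos^{2n}t_1$. Hence
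$$\int\log(1-\bar c)\ge\frac1d\int\log(1-\cos t_1)=-\frac{\log2}d .\qquad∎$$

**Proposition 6.2.** *In (1.1), let $u_i=u$ and $B_{ij}\ge0$. Suppose that $\rho_i:=\sum_jB_{ij}\le\rho$ for all $i$, where $0<\rho<1/\chi$. Then*
$$\lambda_1(U)\le\kappa(\rho)+C(\beta,\rho)\Big[\max_i\sum_jB_{ij}^2+\frac1n\sum_i(\rho-\rho_i)\Big].$$

*Proof.* Put $\lambda=\kappa(\rho)$ and $\varepsilon^2=\max_i\sum_jB_{ij}^2$. We may assume that $\lambda_1(U)\ge\lambda$. The local fields $h_i=(Bx)_i$ have mean zero by symmetry, so the Poincaré inequality gives $\mu_U(h_i^2)\le\varepsilon^2/\lambda$.

Let $\Psi=\rho\Phi$. By (4.2) and (1.3), $-L\Psi=\lambda\Psi+\rho x$ and $\mu_0(\Psi')=1$. Take $F=\sum_i\Psi(x_i)$, which has mean zero. Then
$$-(\Delta-\langle\nabla U,\nabla\rangle)F=\lambda F+Q,\qquad Q=\sum_i\big[\rho x_i-h_i\Psi'(x_i)\big].$$
Integrating by parts against $F$ and against $Q$ gives
$$D(F)=\lambda\mu_U(F^2)+\mu_U(FQ),\qquad \mu_U(\langle\nabla F,\nabla Q\rangle)=\lambda\mu_U(FQ)+\mu_U(Q^2).$$
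Therefore
$$(\lambda_1(U)-\lambda)\,\mu_U(F^2)\le\lambda^{-1}\mu_U(\langle\nabla F,\nabla Q\rangle).\tag{6.1}$$

We have $\partial_jQ=G_j-h_j\Psi''(x_j)$, where $G_j=\rho-\sum_iB_{ij}\Psi'(x_i)$ is bounded and does not depend on $x_j$. By Lemma 4.1, the functions $h\mapsto\mu_h(\Psi')$ and $h\mapsto\mu_h(\Psi'\Psi'')$ are smooth and bounded. The first is even and the second is odd, so
$$|\mu_h(\Psi')-1|\le Ch^2,\qquad|\mu_h(\Psi'\Psi'')|\le C|h| .$$
Condition on the coordinates other than $x_j$. Then treat each term $\Psi'(x_i)$ of $G_j$ in the same way. This gives
$$\mu_U(\partial_jF\,\partial_jQ)\le\mu_U(G_j)+C\varepsilon^2\le\rho-\rho_j+C'\varepsilon^2 .$$

Finally, the FKG inequality shows that the variables $\Psi(x_i)$ are nonnegatively correlated. Also $\mu_h(\Psi^2)\ge\mu_0(\Psi^2)$, since $\Psi^2$ and $\cosh(hx)$ are both nondecreasing in $|x|$. Thus $\mu_U(F^2)\ge n\,\mu_0(\Psi^2)$. Substituting these estimates into (6.1) completes the proof. ∎

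*Proof of Theorem 1.4.* If $\rho=0$, the measure is a product and both constants equal $\gamma_1$ by Proposition 1.3. Let $\rho>0$.

(1) In Theorem 1.2 we have $\sigma_i=\gamma_1$ and $\chi_i=\chi$. So $A=\gamma_1(\mathrm{Id}-\chi B)$, and $\lambda_{\min}(A)\ge\gamma_1(1-\rho\chi)$.

Next apply Theorem 1.1 with $s_i=\rho$ and $a_i=2^{-1/d}\rho$, as Lemma 6.1 permits. By Proposition 1.3,
$$\sigma(U_\Lambda^\omega)\ge\kappa(2^{-1/d}\rho)-(1-2^{-1/d})\rho\ge\kappa(\rho)-\frac{\rho\log2}d .$$

(2) Let $\rho\chi<1$, take $\omega=0$, and let $\Lambda$ run through larger and larger cubes. Then $\sum_jB_{ij}^2\le\rho^2/(2d)$ and $n^{-1}\sum_i(\rho-\rho_i)\to0$. Proposition 6.2 gives $\lambda^{(d)}\le\kappa(\rho)+C/d$. Together with (1), this proves the limit.

Now let $\rho\chi\ge1$ and fix $0<\rho'<1/\chi$. Use $\omega=0$ and cubes in a coordinate sublattice of dimension $\lfloor d\rho'/\rho\rfloor$. All row sums are at most $\rho'$, and those at interior sites are at least $\rho'-\rho/d$. Proposition 6.2 gives $\limsup_d\lambda^{(d)}\le\kappa(\rho')$. This tends to $0=\kappa(\rho)$ as $\rho'\uparrow1/\chi$.

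(3) Combine (1), (2) and Proposition 4.2. ∎

**Remark 6.3.** For the Hamiltonian $J\sum_{\langle ij\rangle}(x_i-x_j)^2$ of [8; (6.10)], Theorem 1.4 holds with $\beta$ replaced by $\beta-\rho/2$.

**Remark 6.4.** The limit does not depend on the geometry of $\mathbb Z^d$. Take any finite $k$-regular graph with coupling $\rho/k$ on each edge, $u_i=u$ and $\rho\chi<1$. Corollary 3.1 and Propositions 1.3 and 6.2 give
$$\kappa(\rho)-\rho/\sqrt k\le\sigma(U)\le\lambda_1(U)\le\kappa(\rho)+C/k .$$
The lower bound remains valid for arbitrary external fields and arbitrary signs of the couplings.

**Remark 6.5.** We do not know whether $\sigma^{(d)}\ge\kappa(\rho)$ holds in every dimension. If it does, then $\kappa(\rho)$ is exactly the best possible right-hand side in (1.4).
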